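# Two Reactivities Break the Physarum Dynamic for Semi-Definite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed Physarum dynamic solves positive linear programs, even when every variable reacts at its own speed. Karrenbauer, Kamkari and Sharifi extended the equal-speed dynamic to positive semi-definite programs (SDPs). We show that the theorem for unequal speeds has no such extension.

For any two distinct speeds, however close, we construct positive SDPs with blocks of size at most two that satisfy all of their convergence conditions, and on which the dynamic misses the optimum by an arbitrary factor. In one family it converges exponentially fast to a wrong feasible point. In another it never settles and simulates a prescribed polynomial flow with a trapping ball, slowed down by a constant factor. The Lorenz flow is an example. Both failures occur from the identity matrix and from all nearby block-diagonal starts.

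We also show that exponentially decaying errors in the linear solves can drive the equal-speed dynamic to a wrong limit, which cannot happen for linear programs.

## 1 Introduction

The Physarum dynamics originate in a model of how a slime mold adapts its tubes to the flow they carry [1]. The directed variant is a method for the positive linear program

$$\min\{c^Tx \mid Ax=b,\ x\ge 0\},\qquad c>0.$$

It moves a positive vector $x$ towards the solution $q(x)$ of $Aq=b$ that minimizes the energy $\sum_i c_iq_i^2/x_i$:

$$\dot x_i=d_i\,(q_i(x)-x_i).\tag{1}$$

The constants $d_i>0$ are the **reactivities**. The uniform case $d_i=1$ was settled in [2, 3]. Facca, Karrenbauer, Kolev and Mehlhorn then showed that correctness does not depend on the reactivities.

**Theorem 1.1.** [4, Theorem 2] *For every feasible positive linear program with $b\neq0$, all positive reactivities and every $x(0)>0$, the dynamic (1) has a positive solution on $[0,\infty)$. Its distance to the feasible set tends to zero, and its cost tends to the optimum.*

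Karrenbauer, Kamkari and Sharifi [5] carried the uniform dynamic over to the positive SDP

$$\mathrm{OPT}=\min\{tr(CX)\mid tr(A_\ell X)=b_\ell\ \ \forall \ell,\ X\succeq0\},\qquad C\succ0.\tag{2}$$

Their dynamic is $\dot X=Q(X)-X$. Under four convergence conditions, (CC.1) to (CC.4), they show that it stays feasible and does not increase the cost. They argue, subject to a conjecture, that it converges to an optimum. For $X(0)\succ0$, the conditions say that $X(0)$ and $C^{-1}$ satisfy the linear constraints. The later version [6] conjectures convergence without the condition on $C$. Both papers mention the non-uniform dynamic for linear programs but do not analyze it for SDPs.

We ask whether this theory can be brought to the generality of Theorem 1.1. It cannot, and the threshold in the block size is exact. With blocks of size one, all reactivities work. With blocks of size two, every pair of distinct reactivities fails on some instance. These instances are second-order cone programs. Our results do not contradict the conjectures of [5, 6], which concern equal reactivities and exact updates.

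Simulation theorems in the same spirit are known for competing species [7] and, approximately and over finite time, for replicator dynamics [8]. Widely different speeds can produce attracting cycles of best-response dynamics in routing games [9]. We know of no earlier non-convergence result for the non-uniform Physarum dynamic on SDPs.

Section 2 states the results. Section 3 builds an oscillator from two reactivities, and Section 4 realizes it through the update problem of an SDP. Section 5 makes the oscillation attracting. Section 6 augments the SDP so that the convergence conditions hold. Section 7 treats inexact updates.

## 2 Proposed Counterexamples

All our instances have $C=I$ and linearly independent $A_\ell$. Write

$$X\circ Y=\tfrac12(XY+YX),\qquad \mathcal A(X)=(tr(A_\ell X))_\ell,\qquad \mathcal A^*p=\sum_\ell p_\ell A_\ell.$$

The solution of the **update problem** of [5, Section 3.4] is then

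$$Q(X)=X\circ Y,\qquad Y=\mathcal A^*p,\qquad M(X)p=b,\qquad M(X)_{\ell\ell'}=tr(A_\ell XA_{\ell'}).\tag{3}$$

The equation $Mp=b$ says that $\mathcal A(Q)=b$.

In a **two-class SDP**, all matrices are block diagonal with blocks of size one or two, and every block belongs to class 1 or class 2. Fix positive reactivities $d_1\ne d_2$, and let $D$ equal $d_jI$ on the blocks of class $j$. We study

$$\dot X=D\,(Q(X)-X).\tag{4}$$

On diagonal instances this is (1), and for $D=I$ it would be the dynamic of [5]. Since $D$ is scalar on each block, the symmetrizations $D\circ(Q-X)$ and $D^{1/2}(Q-X)D^{1/2}$ give the same equation. Neighborhoods are always taken among block-diagonal symmetric matrices.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^k$. A polynomial vector field $v$ on $\mathbb R^k$ is **admissible** if

$$z^Tv(z)<0\ \text{ for }|z|=1,\qquad \|v'(z)\|<d_1+d_2\ \text{ on }\mathbb B.$$

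The second condition can always be met by multiplying $v$ by a small positive constant.

**Theorem 2.1 (Arbitrary dynamics).** *Let $d_1\ne d_2$, let $v$ be admissible, and let $z^0\in\mathbb B$, $\rho>1$ and $\varepsilon>0$. There are a two-class SDP with $C=I$ for which $I$ is feasible, a compact set $\Sigma$ of positive semi-definite matrices, and an affine map $X\mapsto(x,z)\in\mathbb C\times\mathbb R^k$ with the following properties.*

*(i) The matrix $M$ is invertible on $\Sigma$, and $\Sigma$ is forward invariant under (4). The affine map sends $\Sigma$ homeomorphically onto $\{|x|=1\}\times\mathbb B$, where (4) becomes $\dot x=ix,\ \dot z=v(z)$.*

*(ii) For every $X(0)$ near $I$, the solution exists and is positive definite for all $t\ge0$, and*

$$\inf_t tr\,X(t)\ge\rho\cdot\mathrm{OPT}>0,\qquad \liminf_{t\to\infty}|\mathcal A(X(t))-b|>0.$$

*(iii) For $X(0)=I$, the distance from $X(t)$ to $\Sigma$ decays exponentially, $z(0)=z^0$, and*

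$$\int_0^\infty|\dot z-v(z)|\,dt\le\varepsilon.$$

The Lorenz field points strictly into a suitable ball. It is therefore admissible after translation, scaling and slowing down, so its strange attractor [10] appears in (4).

**Theorem 2.2 (Wrong limit).** *For all $d_1\neq d_2$ and $\rho>1$, there is a two-class SDP with $C=I$ for which $I$ is feasible and the following holds. From every $X(0)$ near $I$, the solution of (4) stays positive definite and converges exponentially to a feasible matrix of cost at least $\rho\cdot\mathrm{OPT}>0$. Moreover, $Q(X(t))-X(t)\to0$.*

In both theorems, (CC.1) to (CC.4) hold for $X(0)=C^{-1}=I$. The instances depend on the reactivities, and we do not bound their size. An attracting cycle alone already occurs for $28\times28$ matrices (Corollary 5.3).

## 3 The Two-Speed System

Write $\partial=d/dt$. By (4), $Q=X+D^{-1}\dot X$ satisfies the linear constraints. A constraint $d_1h_1(X)+d_2h_2(X)=0$, with $h_j$ affine in the blocks of class $j$, therefore implies

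$$(\partial+d_1)h_1(X)+(\partial+d_2)h_2(X)=0.$$

In particular, the residual of a constraint involving only class $j$ decays as $e^{-d_jt}$.

This suggests studying systems

$$(\partial+d_1)F_1(u_1)+(\partial+d_2)F_2(u_2)=0\tag{5}$$

with as many real equations as unknowns $u=(u_1,u_2)$. Where $[F_1'\ F_2']$ is invertible, (5) is a smooth differential equation $\dot u=g(u)$.

### 3.1 Work Functions

We need a form of attraction that tolerates errors. From now on, $c$ and $K$ denote positive constants that may change from line to line.

A **work function** for a vector field $g$ and a compact set $S$ is a Lipschitz function $V$ on a compact neighborhood of $S$ with two properties. It is within constant factors of $\mathrm{dist}(\cdot,S)$, and along every $C^1$ curve in that neighborhood,

$$\dot V\le-cV+K|\dot u-g(u)|\quad\text{almost everywhere.}$$

**Lemma 3.1.** *Let $V_1,\dots,V_J\ge0$ be Lipschitz near $S$, with sum within constant factors of $\mathrm{dist}(\cdot,S)$. Suppose that along every $C^1$ curve near $S$,*

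$$\dot V_j\le-cV_j+K\big(V_1+\dots+V_{j-1}+|\dot u-g(u)|\big).$$

*Then $\sum_j\mu^jV_j$ is a work function for small $\mu>0$.*

*Proof.* In the resulting bound on the derivative, the coefficient of $V_j$ is $-c\mu^j+K\sum_{j'>j}\mu^{j'}$. For small $\mu$ this is at most $-c\mu^j/2$. □

### 3.2 A Clock and a Simulator

Put

$$\alpha_j=d_j+i,\qquad \delta=d_2-d_1,\qquad \kappa=d_1+d_2,$$

$$G(z)=(1+d_1d_2)z+\kappa v(z)+v'(z)v(z).$$

The unknowns of class 1 are $x\in\mathbb C$ and $a\in\mathbb R^k$. Those of class 2 are $y\in\mathbb C$ and $z\in\mathbb R^k$. The equations are

$$(\partial+d_1)(|x|^2-1)=0,\qquad(\partial+d_2)(|y|^2-1)=0,\tag{6}$$

$$(\partial+d_1)\,x/\alpha_1=(\partial+d_2)\,y/\alpha_2,\tag{7}$$

$$(\partial+d_1)(xa)=(\partial+d_2)\big(y\,(G(z)+i\delta z)\big).\tag{8}$$

We lower the degree in the standard way. For each monomial in $z$ of degree between $2$ and $\deg G$, add an unknown of class 2. Its *defect* is that unknown minus a fixed product of two unknowns of lower degree representing the same monomial. Add the equation $(\partial+d_2)(\text{defect})=0$, and write $G$ in (8) as an affine function of the unknowns. The result is a system (5) in which $F_1$ and $F_2$ have degree at most two.

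Let $r_0$ be the vector consisting of $|x|^2-1$, $|y|^2-1$ and all defects. Define

$$e=\frac{a-G(z)}{\delta}-d_2z-v(z),\qquad \Sigma_0=\{r_0=0,\ x=y,\ e=0,\ z\in\mathbb B\}.$$

The set $\Sigma_0$ is parametrized by $\theta=\arg x$ and $z$.

**Lemma 3.2.** *The matrix $[F_1'\ F_2']$ is invertible on $\Sigma_0$. The set $\Sigma_0$ is forward invariant, with $\dot\theta=1$ and $\dot z=v(z)$ on it. There is a work function $V_0$ for $g$ and $\Sigma_0$.*

*Proof.* Consider a kernel vector of $[F_1'\ F_2']$ at a point of $\Sigma_0$. The defect equations force the added unknowns to vary as their monomials do. By (6), $\dot x=i\mu_1x$ and $\dot y=i\mu_2x$ with real $\mu_1,\mu_2$. By (7), $\mu_1/\alpha_1=\mu_2/\alpha_2$. Since $d_1\ne d_2$, the ratio $\alpha_1/\alpha_2$ is not real, so $\mu_1=\mu_2=0$. Now (8) gives $\dot a=G'(z)\dot z+i\delta\dot z$, whence $\dot z=\dot a=0$. This proves invertibility.

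Put

$$\zeta=x/\alpha_1-y/\alpha_2,\qquad h=|\zeta|^2-\delta^2/|\alpha_1\alpha_2|^2.$$

On $|x|=|y|=1$, the function $h$ depends only on $\arg(y/x)$. It has a simple zero at $0$, again because $\alpha_1/\alpha_2$ is not real. Hence $(\theta,z,r_0,h,e)$ are smooth coordinates near $\Sigma_0$. We compute $g$ in these coordinates.

- Each entry of $r_0$ decays at rate $d_1$ or $d_2$.

- Equation (7) says $\dot\zeta=-\frac\kappa2\zeta+\frac\delta2(x/\alpha_1+y/\alpha_2)$. Therefore
$$\partial|\zeta|^2=-\kappa|\zeta|^2+\delta\big(|x/\alpha_1|^2-|y/\alpha_2|^2\big).$$
Since $|\alpha_2|^2-|\alpha_1|^2=\delta\kappa$, we get $\dot h=-\kappa h$ where $r_0=0$.

- Where $r_0=0$ and $h=0$, we have $x=y$, and (6) and (7) give $\dot x=\dot y=ix$. Then (8) reads $(\partial+\alpha_1)a=(\partial+\alpha_2)(G+i\delta z)$. Its imaginary and real parts are
$$\frac{a-G}{\delta}=\dot z+d_2z,\qquad(\partial+d_1)\frac{a-G}{\delta}=G-z.$$
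By the definitions of $e$ and $G$, these become
$$\dot z=v(z)+e,\qquad\dot e=-(\kappa I+v'(z))e.$$

Since $v$ points into $\mathbb B$, the claims about the motion on $\Sigma_0$ follow.

A smooth function that vanishes where certain coordinates vanish is locally bounded by a constant times their norm. Also, $\|v'\|<\kappa$ near $\mathbb B$, and $z^Tv(z)\le-c$ near its boundary. Thus

$$|r_0|,\quad |h|,\quad |e|,\quad \max(|z|-1,0)$$

satisfy the hypotheses of Lemma 3.1 in this order. □

Translate $u$ so that the point of $\Sigma_0$ with $\theta=0$ and $z=z^0$ is the origin. Then

$$\varphi_1^c=1-\mathrm{Re}\,x,\quad\varphi_1^s=\mathrm{Im}\,x,\quad\varphi_2^c=1-\mathrm{Re}\,y,\quad\varphi_2^s=\mathrm{Im}\,y$$

are linear forms in the unknowns of the indicated class. On $\Sigma_0$ we have $\varphi_j^c=1-\cos\theta$ and $\varphi_j^s=\sin\theta$.

## 4 The Update Problem

We now construct the **core SDP**, whose update problem reproduces (5) when all blocks have rank one.

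### 4.1 The Core SDP

For each class $j$, choose a finite family $\mathcal L_j$ of linear forms $\varphi$ in $u_j$ such that

$$|\varphi-\varphi_j^c|\le1/400\ \text{ on }\Sigma_0,\tag{9}$$

and such that their squares span all quadratic forms in $u_j$. This is possible because a linear functional that vanishes on $\varphi^2$ for an open set of $\varphi$ vanishes on all squares. The family also spans all linear forms, since otherwise its squares would have a common nonzero root. Add to $\mathcal L_1$ one more member $\varphi_*=\varphi_1^c$, called the **spare**.

Class $j$ consists of two scalars $w_j,w_j'$ and the blocks

$$X_{\varphi,m}=\begin{pmatrix}\sigma_{\varphi,m}&\xi_{\varphi,m}\\ \xi_{\varphi,m}&\eta_{\varphi,m}\end{pmatrix},\qquad\varphi\in\mathcal L_j,\quad m\in\{1,2\}.$$

Encode $u$ by the matrix $\Xi(u)$ with

$$X_{\varphi,m}=\psi\psi^T,\quad\psi=(1,m\varphi(u_j))^T,\qquad w_j=1+\tfrac35\varphi_j^s(u_j),\qquad w_j'=1.$$

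The linear map $u_j\mapsto(m\varphi(u_j))_{\varphi,m}$ is injective. Applying a fixed linear left inverse to the entries $\xi$ of class $j$ defines a decoding $u_j(X)$.

By the spanning properties, there are affine maps $\hat F_j$ of the non-spare $2\times2$ blocks of class $j$ with $\hat F_j(\Xi(u))=F_j(u_j)$. Finally, the function

$$H_j(X)=\sum_{\varphi\in\mathcal L_j}(4\eta_{\varphi,1}-\eta_{\varphi,2})$$

vanishes on the image of $\Xi$.

For a parameter $\Lambda>0$, the constraints $\mathcal A(X)=b$ of the core are as follows.

**(a)** $\sigma=1$ in every $2\times2$ block.

**(b)** For each $j$, independent linear equations stating that the entries $\xi$ of class $j$ lie in the image of $u_j\mapsto(m\varphi(u_j))_{\varphi,m}$.

**(c)** $d_1\hat F_1(X)+d_2\hat F_2(X)=0$.

**(d)** For each $j$,

$$w_j-\tfrac35\varphi_j^s(u_j(X))-\Lambda d_jH_j(X)=1,\qquad w_j'-\Lambda(\tfrac13-d_j)H_j(X)=1.$$

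Section 6 adds one more constraint, which acts on the core through the matrix $\Phi$ defined by

$$tr(\Phi X)=2\rho\,(\eta_{\varphi_*,1}+\eta_{\varphi_*,2}).$$

To prepare for it, we allow a parameter $p_0\in[0,2]$ and define

$$f_{p_0}(X)=D(X\circ Y-X),\qquad Y=\mathcal A^*p+p_0\Phi,\qquad\mathcal A(X\circ Y)=b.\tag{10}$$

This is smooth wherever $M(X)$ is invertible. The field $f_0$ is the dynamic (4) of the core.

### 4.2 Solving the Update Problem

Let $\Sigma_1=\Xi(\Sigma_0)$.

**Lemma 4.1.** *For $u$ near $\Sigma_0$, the matrix $M(\Xi(u))$ is invertible and*

$$f_{p_0}(\Xi(u))=\Xi'(u)g(u).$$

*At $\Xi(u)$, the multipliers of the constraints (c) do not depend on $\Lambda$.*

*Proof.* Let $X=\Xi(u)$, and let $T$ be the space of all $X\circ W$ with $W$ symmetric and block diagonal. In a $2\times2$ block, $T$ consists of the matrices $\psi\phi^T+\phi\psi^T$ with $\phi\in\mathbb R^2$. These are the variations with $\dot\eta=2\xi\dot\xi-\xi^2\dot\sigma$. If there are $n_2$ such blocks, then $\dim T=2n_2+4$. The number of constraints is the same:

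$$n_2+(n_2-\dim u)+\dim u+4.$$

Suppose $Z\in T$ and $\mathcal A(Z)=0$. By (a) and (b), the $2\times2$ blocks of $Z$ are those of $\Xi'(u)\dot u$ for some $\dot u$. By (c), $d_1F_1'\dot u_1+d_2F_2'\dot u_2=0$, so $\dot u=0$. By (d), $Z=0$. Hence $\mathcal A$ is bijective on $T$. In particular, the constraints are independent.

If $Mp=0$, then $tr((\mathcal A^*p)X(\mathcal A^*p))=0$, so $(\mathcal A^*p)X=0$. Thus $\mathcal A^*p$ is orthogonal to $T$, and $p=0$. So $M$ is invertible, and $Q=X\circ Y$ is the unique element of $T$ satisfying the constraints.

The matrix $X+D^{-1}\Xi'(u)g(u)$ lies in $T$. It satisfies (c) by (5). It satisfies (a), (b) and (d) because each of them involves one class only and holds on the whole image of $\Xi$. This matrix is therefore $Q$, which proves the formula for $f_{p_0}$.

For $Z=X\circ W\in T$, the number $tr(YZ)=tr(QW)$ does not depend on $\Lambda$. For $Z=\Xi'(u)\dot u$ it equals

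$$p_{(c)}^T(d_1F_1'\dot u_1+d_2F_2'\dot u_2)+p_0\,tr(\Phi Z).$$

As $\dot u$ is arbitrary, this determines the multipliers $p_{(c)}$ independently of $\Lambda$. □

For a $C^1$ curve near $\Sigma_1$, write $E=|\dot X-f_{p_0}(X)|$, and read off $\theta$ and $z$ from $u(X)$. Lemmas 3.2 and 4.1 and smoothness give

$$|\dot\theta-1|+|\dot z-v(z)|\le K\big(\mathrm{dist}(X,\Sigma_1)+E\big).\tag{11}$$

## 5 Convergence to the Oscillation

The set $\Sigma_1$ lies on the boundary of the cone. To attract positive definite trajectories, it must make the determinants of the $2\times2$ blocks decay. Along $f_{p_0}$, Jacobi's formula gives, for a block of class $j$,

$$\partial\det X_{\varphi,m}=d_j\,tr(Y_{\varphi,m}-I)\,\det X_{\varphi,m}.\tag{12}$$

The parameter $\Lambda$ changes these rates without changing the motion on $\Sigma_1$. At any instant it helps one block of each pair and harms the other. Over a full period it helps both. Stabilization by oscillating coefficients is a classical idea [11], and here the dynamic supplies the oscillation itself.

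Define

$$\chi(\theta)=\frac{3\cos\theta}{5+3\sin\theta},\qquad P=\chi+\tfrac13,$$

$$\Gamma_1=-4P\,\big(1+(1-\cos\theta)^2\big),\qquad\Gamma_2=P\,\big(1+4(1-\cos\theta)^2\big).$$

A bar denotes the mean over $\theta$.

**Lemma 5.1.** *We have $\overline{\Gamma_1}=-2/3$ and $\overline{\Gamma_2}=-1/3$. For sufficiently large $\Lambda$, all $p_0\in[0,2]$ and all $X$ near $\Sigma_1$,*

$$tr(Y_{\varphi,m}-I)<\Lambda\big(\Gamma_m(\theta)+\tfrac15\big).$$

*Proof.* The substitution $\theta\mapsto\pi-\theta$ gives $\overline\chi=\overline{\chi\cos^2\theta}=0$. The mean of $1/(5+3\sin\theta)$ is $1/4$, and

$$\chi\cos\theta=\frac53-\sin\theta-\frac{16}{3(5+3\sin\theta)}.$$

Hence $\overline{\chi\cos\theta}=1/3$. It follows that $\overline P=1/3$ and $\overline{P(1-\cos\theta)^2}=-1/6$, which gives both means.

Now let $X\in\Sigma_1$. The scalars $w_j$ and $w_j'$ each occur in one constraint only. The multipliers of these constraints are therefore

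$$1+\frac{\dot w_j}{d_jw_j}=1+\frac{\chi}{d_j}\qquad\text{and}\qquad 1.$$

Together they give $H_j$ the coefficient $-\Lambda P$ in $Y$. The entries $\eta$ otherwise occur only in (c) and in $\Phi$. By Lemma 4.1 and compactness,

$$(Y_{\varphi,1})_{22}=-4\Lambda P+O(1),\qquad(Y_{\varphi,2})_{22}=\Lambda P+O(1),$$

with constants independent of $\Lambda$.

For $W=Y_{\varphi,m}-I$, the dynamic of the block $\psi\psi^T$ says that $W\psi=2\dot\psi/d_j$. In coordinates,

$$W_{11}+W_{12}\xi=0,\qquad W_{12}+W_{22}\xi=2\dot\xi/d_j.$$

Consequently

$$tr\,W=W_{22}(1+\xi^2)-2\xi\dot\xi/d_j,\qquad\xi=m\varphi.$$

The last term does not depend on $\Lambda$. We have $|P|\le2$, and (9) gives $|\varphi^2-(1-\cos\theta)^2|\le1/80$. Hence

$$tr\,W\le\Lambda\big(\Gamma_m+\tfrac1{10}\big)+O(1).$$

For large $\Lambda$ the strict inequality follows on $\Sigma_1$. It extends to a neighborhood by compactness. □

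Fix such a $\Lambda$. The core is now fully specified.

**Theorem 5.2.** *There are a compact neighborhood $U$ of $\Sigma_1$, on which $M$ is invertible, and a function $V$ on $U$ that is a work function for $\Sigma_1$ and every $f_{p_0}$ with $p_0\in[0,2]$. The inequality $\dot V\le-cV+KE$ holds with constants independent of $p_0$, which may vary with time.*

*Proof.* Let $r$ be the vector of residuals of (a), (b) and (d). Then $u(X)$, $r$ and the determinants of the $2\times2$ blocks are smooth coordinates near $\Sigma_1$. Indeed, they determine first $\sigma$ and $\xi$, then $\eta=(\det+\xi^2)/\sigma$, and then the scalars. The residuals and determinants all vanish exactly when $X=\Xi(u(X))$.

We apply Lemma 3.1 to three functions. The first is $V_1=|r|$. Each of its constraints involves one class only, so $\dot V_1\le-cV_1+KE$.

For the second, let $\Omega_m$ be a periodic antiderivative of $\Gamma_m-\overline{\Gamma_m}$, and put

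$$V_2=\sum_{j}\sum_{\varphi\in\mathcal L_j}\sum_m e^{-d_j\Lambda\Omega_m(\theta)}\,|\det X_{\varphi,m}|.$$

By (11), (12) and Lemma 5.1, each summand $S$ satisfies

$$\dot S\le d_j\Lambda\big(\overline{\Gamma_m}+\tfrac15+K\,\mathrm{dist}(X,\Sigma_1)\big)S+KE.$$

Since $\overline{\Gamma_m}+\frac15<0$, we obtain $\dot V_2\le-cV_2+KE$ on a small neighborhood.

The third is $V_3=V_0(u(X))$. Lemma 4.1 gives $|\dot u-g(u)|\le K(V_1+V_2+E)$, and so

$$\dot V_3\le-cV_3+K(V_1+V_2+E).$$

The sum of the three functions is within constant factors of the distance to $\Sigma_1$. All estimates are pointwise and uniform in $p_0$. □

**Corollary 5.3.** *For all $d_1\ne d_2$, there is a strictly feasible two-class SDP with $C=I$, $28\times28$ matrices and $28$ constraints on which (4) has an exponentially attracting, non-constant periodic orbit. Its basin contains an open set of positive definite matrices.*

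*Proof.* Omit $a$, $z$ and the spare, and take $\Phi=0$. Then $u_j\in\mathbb R^2$, so three forms per class suffice. This gives twelve $2\times2$ blocks and four scalars. The set $\Sigma_1$ is a periodic orbit, and Theorem 5.2 applies with $E=0$.

The mean of $X$ over the orbit equals the mean of $Q$, so it satisfies the constraints. It is positive definite because no entry $\xi$ is constant. □

## 6 Augmentation

We now make $I$ feasible, steer the trajectory from $I$ into $U$, and create a large optimality gap. Throughout this section, $X$, $\mathcal A$, $b$ and $M$ refer to the core.

### 6.1 The Augmented SDPs

The parameters are $\gamma\in(0,1]$ with $1/\gamma$ an integer, $\nu\in(0,1/6]$, $R\ge2$, and an integer $N$.

Let $X^\gamma$ have all $2\times2$ blocks equal to $\gamma I$ and all scalars equal to $1$. Let $\Delta$ have all $2\times2$ blocks equal to $\mathrm{diag}(1,0)$ and all scalars equal to $0$. Then $X^\gamma+\Delta\to\Xi(0)$ as $\gamma\to0$. Put

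$$b_s=d_1\mathcal A(D^{-1}\Delta),\qquad b_\beta=b-\mathcal A(X^\gamma)-b_s.$$

Both vectors are bounded independently of the parameters.

**Version A** adds scalars $s,\beta,\omega$ of class 1 and has the constraints

$$\mathcal A(X)+s\,b_s+\frac\beta N b_\beta=b,\qquad\omega+tr(\Phi X)-Rs=b_0.$$

**Version B** adds a further scalar $\tau$ of class 1 and has the constraints

$$\mathcal A(X)+s\,b_s+\frac\beta N b_\beta=\frac\tau N b,\qquad\omega+tr(\Phi X)-Rs+(1-\nu)\tau=b_0.$$

The cost is the total trace. The **start** is

$$X=X^\gamma,\qquad s=1,\qquad\beta=\tau=N,\qquad\omega=N^2,$$

and $b_0$ is chosen to make it feasible. The variable $\beta$ absorbs the initial infeasibility, as in the augmentation of [5, Section 6]. The variable $s$ will quickly push the core close to $\Xi(0)$.

Let $p$ and $p_0$ be the multipliers of the first group of constraints and of the last constraint. The core part of the matrix $Y$ in (3) is $Y=\mathcal A^*p+p_0\Phi$. Its new entries are

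$$Y_s=b_s^Tp-Rp_0,\qquad Y_\beta=\frac{b_\beta^Tp}{N},\qquad Y_\omega=p_0,\qquad Y_\tau=(1-\nu)p_0-\frac{b^Tp}{N}.$$

In Version B put $\lambda=\tau/N$. In Version A put $\lambda=1$ and $Y_\tau=1$. Normalize by

$$\tilde X=X/\lambda,\qquad\tilde s=s/\lambda,\qquad\tilde\beta=\beta/(N\lambda).$$

The update problem becomes

$$\mathcal A(\tilde X\circ Y)+\tilde sY_sb_s+\tilde\beta Y_\beta b_\beta=Y_\tau b,\tag{13}$$

$$\omega p_0+\lambda\big[tr(\Phi(\tilde X\circ Y))-R\tilde sY_s+(1-\nu)NY_\tau\big]=b_0,\tag{14}$$

where the last term in the bracket is absent in Version A. The dynamic gives

$$\begin{aligned}\dot{\tilde X}&=D(\tilde X\circ Y-\tilde X)-d_1(Y_\tau-1)\tilde X,&\dot{\tilde s}&=d_1(Y_s-Y_\tau)\tilde s,\\ \dot{\tilde\beta}&=d_1(Y_\beta-Y_\tau)\tilde\beta,&\dot\lambda&=d_1(Y_\tau-1)\lambda.\end{aligned}\tag{15}$$

Let $U'$ be a compact neighborhood of the segment from $X^\gamma$ to $X^\gamma+\Delta$, contained in the positive definite cone. Call a positive semi-definite state **regular** if

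- $\tilde X\in U\cup U'$,
- $\tilde s\le 2$, $\tilde\beta\le2$ and $0<\lambda\le2$, and
- the residual of the last constraint has absolute value at most $1$.

**Lemma 6.1.** *Fix $\gamma,\nu,R$. For all large $N$, the multipliers are unique and uniformly bounded on regular states. They satisfy*

$$|p_0-1|\le1/R,\qquad|Y_\beta|\le\nu,$$

*and in Version B also $1-2\nu\le Y_\tau\le1-\nu/2$. Every regular state has cost at least $\rho\cdot\mathrm{OPT}>0$.*

*Proof.* On regular states, both $b_0$ and $\omega$ are $N^2+O(N)$. Divide (14) by $\omega$. As $N\to\infty$, the linear system (13), (14) for $(p,p_0)$ converges uniformly to a triangular system. Its last equation is $p_0=1$, and its other diagonal block is

$$M(\tilde X)+\tilde s\,b_sb_s^T,$$

which is uniformly positive definite. Hence $p=O(1)$ and $p_0\to1$, which gives the bounds.

Modify the start by setting $\omega=0$, adding $N^2/(10\rho)$ to $\eta_{\varphi_*,1}$, and adding $4N^2/(10\rho)$ to $\eta_{\varphi_*,2}$. This leaves $H_1$, and hence $\mathcal A(X)$, unchanged. It increases $tr(\Phi X)$ by $N^2$. The result is feasible, so

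$$\mathrm{OPT}\le N^2/(2\rho)+O(N).$$

A regular state has cost at least $\omega=N^2+O(N)$. Finally, $\mathrm{OPT}>0$ because $b_0\ne0$. □

We always choose $N$ last, so that Lemma 6.1 applies. While a solution is regular, $\tilde\beta$ decays at rate at least $d_1/2$ and $\lambda$ does not increase. The last residual decays too, since that constraint involves class 1 only. Regularity can therefore be lost only through $\tilde X$ or $\tilde s$.

While the solution is regular, its multipliers are bounded. By (12) and its scalar analogue, a positive definite solution then stays positive definite and can be continued.

### 6.2 Trapping and Launching

**Lemma 6.2.** *There are positive constants $c,K,K_1,L_0,R_0$, depending only on the core, with the following property. Let $R\ge R_0$, and put*

$$\mathcal V=V(\tilde X)+K_1\tilde s,\qquad E=|\dot{\tilde X}-f_{p_0}(\tilde X)|.$$

*At regular states with $\tilde X\in U$ and $\mathcal V\le L_0$, we have $\tilde X\in\mathrm{int}\,U$, $\tilde s\le1$, and*

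$$\dot{\mathcal V}\le-c\mathcal V-E+K\big(\nu\tilde\beta+|Y_\tau-1|\big).\tag{16}$$

*Proof.* Equation (13) is the update equation in (10) with a changed right-hand side. Since $M^{-1}$ is bounded on $U$, there is a constant $K_2$ depending only on the core such that

$$E\le K_2\big(\tilde s|Y_s|+\nu\tilde\beta+|Y_\tau-1|\big),\qquad|b_s^Tp|\le K_2(1+\tilde s|Y_s|).$$

If $K_2\tilde s\le1$ and $R>2K_2$, then

$$Y_s\le-R/2+K_2+|Y_s|<|Y_s|.$$

So $Y_s<0$, and (15) gives $\dot{\tilde s}\le-d_1\tilde s|Y_s|-d_1\tilde s/2$.

By Theorem 5.2, there is a constant $K_3$ with

$$\dot V+E\le-cV+K_3\big(\tilde s|Y_s|+\nu\tilde\beta+|Y_\tau-1|\big).$$

Taking $K_1=K_3/d_1$ cancels the terms $\tilde s|Y_s|$ and yields (16). A small $L_0$ ensures the required bounds on $\tilde X$ and $\tilde s$. □

Fix $L\in(0,L_0]$, and choose $\nu$ with $4K\nu<cL$. The last term of (16) is at most $4K\nu$. Hence a solution that reaches a regular state with $\tilde X\in U$ and $\mathcal V<L$ stays regular, with $\mathcal V\le L$, forever. We call such a solution **trapped**.

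**Lemma 6.3.** *For sufficiently small $\gamma$, and then sufficiently large $R$, the solution from the start is regular up to a time $t_1=O(1/R)$ at which it is trapped. The same holds for all sufficiently close initial states. In Version A, the solution from the start satisfies $\int_0^{t_1}|\dot z-v(z)|\,dt=O(1/R)$.*

*Proof.* Choose $\gamma$ so that $X^\gamma+\Delta\in\mathrm{int}\,U$ and $V(X^\gamma+\Delta)<L$. Equation (13) and Lemma 6.1 give

$$\big(M(\tilde X)+\tilde s\,b_sb_s^T\big)\,p/R=\tilde s\,b_s+O(1/R),$$

with constants depending only on the core and $\gamma$. In the time variable $Rt$, the pair $(\tilde X,\tilde s)$ therefore solves the following smooth system up to an error $O(1/R)$:

$$X'=D(X\circ\mathcal A^*\hat p),\qquad s'=d_1s(b_s^T\hat p-1),\qquad\big(M(X)+s\,b_sb_s^T\big)\hat p=s\,b_s.\tag{17}$$

We solve (17) from $(X^\gamma,1)$. At the point $X=X^\gamma+(1-s)\Delta$, put

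$$\sigma=\gamma+1-s,\qquad\Theta=d_1tr(D^{-2}\Delta),\qquad\mu=\frac{d_1s}{\sigma+d_1\Theta s}.$$

Using only the constraints (a), choose $\hat p$ with $\mathcal A^*\hat p=\mu D^{-1}\Delta$. Then $M\hat p=\mu\sigma b_s/d_1$ and $b_s^T\hat p=\mu\Theta$, so the last equation of (17) holds. The first two become

$$X'=\mu\sigma\Delta,\qquad s'=-\mu\sigma.$$

Thus the solution stays on the segment, and $s$ decreases to $0$. At some finite time it has $X\in\mathrm{int}\,U$ and $\mathcal V<L$.

By Gronwall's inequality, the true solution and its derivative in the rescaled time are within $O(1/R)$ of this solution up to that time. It is therefore regular and becomes trapped when $R$ is large. Once all parameters are fixed, continuous dependence extends this to nearby initial states.

Finally, $z$ depends only on the entries $\xi$, which stay zero along the segment. Together with $t_1=O(1/R)$, this gives the integral bound. □

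### 6.3 Proofs of Theorems 2.1 and 2.2

We first prove the claims for the start above, and then turn that start into $I$.

*Version A.* Here $Y_\tau=1$ and $\tilde\beta$ decays exponentially, so (16) shows that $\mathcal V$ decays exponentially. Every trapped solution therefore converges exponentially to the set

$$\Sigma_2=\{X\in\Sigma_1,\ s=\beta=0,\ \omega=b_0-tr(\Phi X)\}.$$

Its points are regular, so the update problem has an invertible matrix there. On $\Sigma_2$, equation (13) reduces to (10), and the last residual stays zero. Lemmas 3.2 and 4.1 now give Theorem 2.1(i).

On $\Sigma_2$, the constraints (c) arising from (7) have a residual of modulus

$$|d_1/\alpha_1-d_2/\alpha_2|=|\delta|/|\alpha_1\alpha_2|>0.$$

Together with Lemma 6.1, this gives (ii).

At the start all entries $\xi$ vanish, so $z(0)=z^0$. Integrating (16) and using (11), we obtain

$$\int_{t_1}^\infty|\dot z-v(z)|\,dt\le K\int_{t_1}^\infty(\mathcal V+E)\,dt=O(L+\nu)=O(L),$$

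with constants depending only on the core. Choosing $L$ small and $R$ large proves (iii).

*Version B.* Along a trapped solution, $\dot\lambda\le-d_1\nu\lambda/2$, while $\tilde X,\tilde s,\tilde\beta$ stay bounded. Hence $X,s,\beta,\tau\to0$ and $\omega\to b_0$, all exponentially. The limit is feasible, and its cost is at least $\rho\cdot\mathrm{OPT}$ by Lemma 6.1.

Since the multipliers are bounded, $Q$ tends to zero on the vanishing blocks. Its remaining entry $\omega p_0$ tends to $b_0$ by (14). Thus $Q$ has the same limit as the state.

*Moving the start to $I$.* Every scalar starts at an integer multiple of $\gamma$. Replace it by that many copies, each with the same class, cost and constraint coefficients, and each starting at $\gamma$. The multipliers depend only on the sums of the copies, and all copies of a scalar have the same growth rate. So the sums follow the old dynamic and the ratios between copies stay constant. The optimum is unchanged.

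The start is now $\gamma I$. Multiplying the state and all right-hand sides by $1/\gamma$ preserves the multipliers and moves the start to $I$. For $\Sigma$, take the image of $\Sigma_2$ in which the copies of each scalar are equal. All the conclusions carry over. □

## 7 Inexact Updates

The experiments in [5, Section 7] identify the ill-conditioned system $Mp=b$ as a source of numerical difficulty. Our construction gives a limitation of the uniform dynamic when this system is solved inexactly. Errors are measured by the Euclidean norm of the residual.

**Theorem 7.1.** *For every $\rho>1$, there are an SDP (2) with $C=I$ and blocks of size at most two for which $I$ is feasible, constants $c,K>0$, and a bounded continuous function $p(t)$ with the following property. The solution of*

$$\dot X=X\circ\mathcal A^*p(t)-X,\qquad X(0)=I,\tag{18}$$

*satisfies $|M(X(t))p(t)-b|\le Ke^{-ct}$ and converges to a feasible matrix of cost at least $\rho\cdot\mathrm{OPT}>0$.*

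*Proof.* Take Version B with $d_1=1$ and $d_2=2$. In the definition of $b_\beta$, use only the class 1 part of $X^\gamma$. The analysis of the trajectory is unaffected, since it uses only that $b_\beta$ is bounded.

Now delete the blocks of class 2 from the SDP, keeping the multipliers of the full trajectory. The class 1 parts of the start and of the cheap solution in Lemma 6.1 are feasible for the smaller SDP. So is the limit, in which only $\omega$ is nonzero.

After the splitting and scaling of Section 6.3, the class 1 part of the trajectory solves (18). Up to sign, its residual is the contribution of the deleted blocks of $Q$ to the constraints. This is $O(\lambda(t))$ and decays exponentially. If constraints have become redundant, delete them and express the same matrix $\mathcal A^*p$ through the remaining ones. □

**Remark 7.2.** Theorem 7.1 also needs blocks of size two. This follows from the entropy-regularization argument of [3]. On a diagonal instance with constraints $Ax=b$, equation (18) gives

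$$\ln x(t)=A^T\int_0^tp\;-\;t\mathbf 1.$$

This is the optimality condition for $x(t)$ to minimize

$$\mathbf 1^Ty+\frac1t\sum_i(y_i\ln y_i-y_i+1)\quad\text{over }\{y\ge0\mid Ay=Ax(t)\}.$$

If $Mp-b\to0$ at any rate, then $Ax(t)\to b$. By Hoffman's error bound [12], these sets contain points converging to any given optimum. The regularizer is nonnegative, so $\limsup\mathbf 1^Tx(t)\le\mathrm{OPT}$. Thus $x(t)$ is bounded and all of its limit points are optimal.
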